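# Popularity Rules Are Minimax Rate-Optimal for Implicit Feedback in the Margin-Free Thresholded Nuclear-Norm Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard model of implicit feedback takes a matrix in $[0,1]^{n\times m}$ of nuclear norm at most $\epsilon$, thresholds it at $q\in(0,1)$, and reveals each resulting 1 independently with probability $\rho$. Yang, Zhao, Gao and Liu use this model to analyze a robust cost-sensitive recommender. We determine how well any algorithm can recover the binary matrix. Let $t=\epsilon/q\ge2$ and $\rho\le1/2$, allow $s$ arbitrary outliers, and charge $\alpha\ge1$ per false negative and 1 per false positive. With $N=\max(n,m)$, the minimax cost is, up to absolute constants,

$$\min\Big\{mn,\ \alpha s+\min\big(\alpha t^2,\ t^2+t\sqrt{\alpha N/\rho}+\alpha t/\rho\big)\Big\}.$$

Given the model parameters, this rate is attained by a rule that shows every user an initial segment of one common item ranking. We explain this by an exact characterization: the model assumes only that the 1's fit under a product of item and user popularity scores. For $\alpha=1$, no outliers, $\rho N\ge\log 2N$ and $4\le t\le\sqrt{mn}$, we show that personalization improves the rate precisely when the threshold has a relative margin of order larger than $\sqrt{N/\rho}/t$. We also show that the equality-constrained convex relaxation of Yang et al., with sparsity weight above 1, needs rank $(3\pi^{-2/3}+o(1))n^{2/3}$ in the worst case on $n\times n$ data, although rank one always fits the observations.

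## I. Introduction

Many recommender systems see only clicks, views or purchases. An observed entry of the user-item matrix is then a positive example, while an unobserved entry may be a negative or a hidden positive. Hsieh, Natarajan and Dhillon [1] modeled this by thresholding a matrix of bounded nuclear norm and subsampling the 1's. Yang, Zhao, Gao and Liu [2] adopted the model, added a sparse component for outliers, and charged missed positives more than false alarms. For their algorithm, CSRR, they state a per-entry cost bound of order $\alpha/\sqrt{mn}$.

This theory leaves two questions open. First, it has no lower bound. Its guarantees treat the nuclear norm as a constant, although a matrix with a constant fraction of 1's requires norm of order at least $\sqrt{mn}$, and they do not account for outliers. Second, it does not say what the norm bound implies about the binary matrix. The intended meaning is that users share a few latent tastes, but thresholding need not preserve that structure.

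In this work we answer both questions, for independent sampling of the 1's.

1. **The model is a popularity condition.** We characterize exactly which binary matrices it produces (Theorem 1). The class is closed under deleting 1's.
2. **The minimax cost is determined.** For $t\ge2$, $\alpha\ge1$ and $\rho\le1/2$ we give matching bounds, with outliers and without logarithmic losses (Theorem 3). A popularity rule attains them. Without outliers we also find the leading constant for large $t$ (Theorem 4).
3. **A margin restores the value of personalization.** We locate the transition for equal costs, no outliers and $\rho N\ge\log 2N$ (Theorem 5).
4. **The relaxation from rank to nuclear norm has an exact price.** For the equality-constrained program of [2] with sparsity weight above 1, the worst-case rank is the solution of a lattice polygon problem (Theorem 2).

## II. Related Work

Two lines of research are closest: recovery guarantees for recommender systems, and cost-sensitive learning from positive and unlabeled data.

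### A. Recommender Systems

The recovery bounds we know for the thresholded model are those of [1] and [2]. Section V compares them with ours. Minimax rates are known when the observations are random given the latent matrix, as in noisy one-bit completion [3] and Poisson denoising [4]. They are also known for exact completion of incoherent matrices [5]. None of these covers deterministic thresholding with one-sided sampling. Srebro and Shraibman [6] related the nuclear norm to large-margin classification of matrices. Popularity is known empirically to be a strong baseline [7].

Nuclear norm minimization can fail on deterministic rank-one completion problems, as discussed by Cosse and Demanet [8]. We measure the rank of that failure for all-ones data. Our main tool is the balanced allocation of Hajek [9], whose level sets are the classical principal partition [10]. We combine it with the Schur test for nonnegative matrices. The lattice count in Theorem 2 is that of Jarník [11].

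### B. Cost-Sensitive Learning

The weighted cost is the one studied by Elkan [12] and used in [2]. Our false-negative bound follows the leave-one-out argument of Vapnik and Chervonenkis [13], which charges errors to support vectors. The additional step here is a bound on the number of support vectors that does not depend on the matrix dimensions. The upper bound in Theorem 5 applies the double hinge loss of du Plessis, Niu and Sugiyama [14].

## III. Problem Setting

There are $n\ge2$ items (rows) and $m\ge2$ users (columns), and $N=\max(n,m)$. We identify a binary matrix with its set of 1's. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|_1$ for the entrywise 1-norm. The symbols $\gtrsim$ and $\asymp$ hide absolute constants.

Fix $q\in(0,1)$ and put $t=\epsilon/q$. The model of [1], [2] is

$$\mathcal Y(t)=\Big\{\{(i,j):M_{ij}>q\}\ :\ M\in[0,1]^{n\times m},\ \|M\|_*\le qt\Big\}.$$

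For an integer $s\ge0$, let $\mathcal Y(t,s)$ contain all matrices that differ from a member of $\mathcal Y(t)$ in at most $s$ entries. This covers an added sparse component with $s$ nonzero entries.

Each pair of the unknown $Y$ enters the observed set $\Omega$ independently with probability $\rho$. An estimate $\hat Y$ pays

$$\mathrm{cost}(\hat Y,Y)=\alpha\,|Y\setminus\hat Y|+|\hat Y\setminus Y|.$$

This is the weighted cost of [2], divided by the false-positive price and measured against the recovery target $Y$. The minimax cost is

$$R(t,s)=\inf_{\hat Y}\ \max_{Y\in\mathcal Y(t,s)}\mathbb E\,\mathrm{cost}(\hat Y,Y).$$

Estimators may be randomized and may know $t,s,\rho,\alpha$.

A *popularity rule* is an estimator whose output always has the form $\{(i,j):a_ib_j\ge1\}$, with nonnegative scores $a,b$ computed from $\Omega$. It ranks the items once, by $a_i$, and adapts only the length of each user's list. The scores need not be raw click counts.

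## IV. Algorithm

We first describe the model in terms of popularity scores. We then use this description to analyze the convex relaxation of [2] and to build a rate-optimal estimator.

### A. Popularity Representation

Let $G$ be a set of pairs. An *allocation* is a nonnegative matrix $w$ supported on $G$ in which every user appearing in $G$ has column sum 1. The *load* of item $i$ is $L_i=\sum_jw_{ij}$.

The allocation is *balanced* if each user gives weight only to the least loaded of that user's items in $G$. Any maximizer of $\sum_i\sqrt{L_i}$ is balanced, since moving a little weight to a less loaded item increases this sum.

Given a balanced allocation, define

$$a_i=\sqrt{L_i},\qquad b_j=\frac1{\min\{a_i:(i,j)\in G\}},\qquad \tau(G)=\sum_ia_i,$$

with $b_j=0$ for users absent from $G$. Put

$$U^*_{ij}=\min(1,a_ib_j),\qquad Z^*_{ij}=w_{ij}/a_i,$$

with $Z^*_{ij}=0$ when $w_{ij}=0$.

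**Lemma 1.** *We have $a_ib_j\ge1$ on $G$ and $\sum_jb_j=\tau(G)$. The matrix $Z^*$ has spectral norm at most 1 and entry sum $\tau(G)$. Moreover,*

$$\tau(G)=\|U^*\|_*=\min\{\|U\|_*:U_{ij}\ge1\text{ on }G\}.$$

*Proof.* By balance, $w_{ij}>0$ implies $b_j=1/a_i<\infty$. The inequality $a_ib_j\ge1$ on $G$ follows from the definition of $b_j$. Also

$$\sum_jb_j=\sum_{w_{ij}>0}\frac{w_{ij}}{a_i}=\sum_ia_i,$$

and the middle expression is the entry sum of $Z^*$. For unit vectors $x,y$, Cauchy–Schwarz gives

$$x^\top Z^*y\le\Big(\sum_{w_{ij}>0}\frac{w_{ij}x_i^2}{L_i}\Big)^{1/2}\Big(\sum_{i,j}w_{ij}y_j^2\Big)^{1/2}\le1.$$

Hence every $U$ that is at least 1 on $G$ satisfies $\|U\|_*\ge\langle Z^*,U\rangle\ge\tau(G)$. This applies in particular to $U^*$.

For the reverse inequality, take the functions $f_i=\mathbf 1_{[0,a_i]}$ and $g_j=b_j\mathbf 1_{[0,1/b_j]}$ in $L^2(0,\infty)$, with $g_j=0$ if $b_j=0$. Then $\langle f_i,g_j\rangle=U^*_{ij}$, $\|f_i\|_2^2=a_i$ and $\|g_j\|_2^2=b_j$. The factorization bound for the nuclear norm gives

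$$\|U^*\|_*\le\tfrac12\Big(\sum_ia_i+\sum_jb_j\Big)=\tau(G).\qquad\blacksquare$$

In particular, $\tau(G)$ does not depend on the chosen balanced allocation.

**Theorem 1.** *For $t>0$ and a binary matrix $Y$, the following are equivalent:*

1. *$Y\in\mathcal Y(t)$.*
2. *$\tau(Y)<t$.*
3. *There are scores $a,b\ge0$ with $\frac12(\sum_ia_i+\sum_jb_j)<t$ and $a_ib_j\ge1$ for all $(i,j)\in Y$.*

*Proof.* All three hold for $Y=\emptyset$, so let $Y\neq\emptyset$ and apply Lemma 1 with $G=Y$.

If $M$ generates $Y$, then $qt\ge\langle Z^*,M\rangle>q\tau(Y)$. Conversely, if $\tau(Y)<t$, then $M=qU^*+\xi Y$ is admissible and generates $Y$ for small $\xi>0$. This proves that 1 and 2 are equivalent.

Lemma 1 shows that 2 implies 3. Given 3, the rank-one matrix $(\sqrt{a_ib_j})$ is at least 1 on $Y$ and has nuclear norm less than $t$. This gives 2. $\blacksquare$

**Remark:** Condition 3 says nothing about the 0's. Inside the region $\{a_ib_j\ge1\}$, every pattern of preferences is allowed.

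### B. Rank of the Convex Relaxation

The derivation of CSRR first relaxes a rank-plus-sparsity problem to

$$\min_{U,V}\ \|U\|_*+\lambda\|V\|_1\quad\text{s.t.}\quad U_{ij}+V_{ij}=1\ \text{ for }(i,j)\in\Omega.\tag{1}$$

The all-ones matrix is feasible and has rank one. We ask how much rank an optimal solution can need.

Let $K(n,m)$ be the largest number of pairs $(n_p,m_p)$ of positive integers with distinct ratios $m_p/n_p$ such that $\sum_pn_p\le n$ and $\sum_pm_p\le m$.

**Theorem 2.** *Let $\lambda>1$. The following hold with or without the constraints $0\le U_{ij},V_{ij}\le1$.*

1. *For every $\Omega$, problem (1) has the minimizer $(U^*,0)$ given by Lemma 1, and $\operatorname{rank}U^*\le K(n,m)$.*
2. *For some $\Omega$, the minimizer is unique and $\operatorname{rank}U^*=K(n,m)$.*

*Furthermore, $K(n,n)=(3\pi^{-2/3}+o(1))n^{2/3}$.*

The proof is in the Appendix.

**Remark:** Thus $K(n,m)$ is exactly the latent dimension that an unconstrained factorization $U=P^\top Q$ needs in order to solve (1) on every input. Whatever its rank, each column of $U^*$ is a nondecreasing function of the same item score. The theorem concerns (1), and not the final CSRR objective, which also penalizes unobserved entries.

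### C. Optimization

Our estimator fits the scores of Theorem 1 with two changes. A hinge penalty absorbs outliers, as $V$ does in (1). A floor on the scores covers users and items that have few observations.

Set

$$\lambda=\frac t{1+\rho s},\qquad \delta=\min\Big\{\frac12,\sqrt{\frac{\alpha}{\rho N}}\Big\},\qquad f(x)=\frac{(1+\eta)x+\eta e^{-x}}2,$$

where $\eta\in(0,1]$ serves only to break ties. The function $f$ is strictly convex, and $1\le2f'(x)\le1+\eta$ for $x\ge0$. Consider

$$\min_{a_i,b_j\ge\delta}\ \sum_if(a_i)+\sum_jf(b_j)+\lambda\sum_{(i,j)\in\Omega}\big(1-\sqrt{a_ib_j}\big)_+.\tag{2}$$

The geometric mean is concave, so (2) is a strictly convex, coercive problem in $n+m$ variables. Let $(a,b)$ be its unique solution, and put

$$H(\Omega)=\{(i,j):a_ib_j\ge1\}.$$

**Lemma 2.** *Let $Y_0\in\mathcal Y(t)$, let $\Omega$ be any set of pairs, and put $T=(1+\eta)t+\lambda|\Omega\setminus Y_0|$. Then*

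$$|H(\Omega)|\le T^2+2N\delta T.$$

*There is also a set $S(\Omega)\subseteq\Omega$, depending only on $\Omega$ and the parameters, such that*

$$|S(\Omega)|\le(2/\delta+1/\lambda)T,$$

*and every $e\in\Omega\setminus S(\Omega)$ belongs to both $H(\Omega)$ and $H(\Omega\setminus\{e\})$.*

The proof is in the Appendix. Define the target rate

$$\Psi=\min\Big\{mn,\ \alpha s+\min\big(\alpha t^2,\ t^2+t\sqrt{\alpha N/\rho}+\alpha t/\rho\big)\Big\}.$$

> **Algorithm 1: Robust cost-sensitive popularity rule**
>
> **Input:** $\Omega$ and the parameters $t,s,\rho,\alpha$.
>
> 1. If $\Psi=mn$, output all pairs.
> 2. Otherwise, if $\Psi=\alpha s+\alpha t^2$, output no pairs.
> 3. Otherwise, solve (2) with $\eta=1$ and output $H(\Omega)$.

All three outputs have the form required of a popularity rule.

### D. Theoretical Analysis

The remaining proofs are in the Appendix. Our main result says that no estimator improves on Algorithm 1 by more than a constant factor in the worst case.

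**Theorem 3.** *Let $t\ge2$, $\alpha\ge1$, $0<\rho\le1/2$ and $s\ge0$. Algorithm 1 has expected cost at most $14\Psi$ on every $Y\in\mathcal Y(t,s)$, and $R(t,s)\ge c\Psi$ for an absolute constant $c>0$.*

**Remark:** For bounded $\alpha$, even the empty recommendation is rate-optimal. Fitting (2) matters in the imbalanced setting of [2], where it can save a factor of order $\alpha$ over the empty recommendation.

The leading term can be identified exactly. Put

$$\kappa=\frac{\alpha(1-\rho)}{1+\alpha(1-\rho)}.$$

**Theorem 4.** *Let $t\ge2$, $\alpha\ge1$ and $0<\rho\le1/2$. If $t^2>mn$, then $R(t,0)=\kappa mn$. If $t^2\le mn$, then*

$$\kappa(t^2-2t)\ \le\ R(t,0)\ \le\ \kappa t^2+18\big(t\sqrt{\alpha N/\rho}+\alpha t/\rho\big).$$

*In particular, $R(t,0)=(1+o(1))\kappa t^2$ when $t^2\le mn$ and $\alpha N/\rho=o(t^2)$.*

**Remark:** The upper bound comes from keeping $\Omega$ and recommending each other pair of $H(\Omega)$ with probability $\kappa$. For large $t$, coin flipping inside a popularity region is therefore asymptotically minimax.

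We now ask what must be added to the model before personalization helps. Let $\mathcal Y_\gamma(t)$ be the subclass of $\mathcal Y(t)$ generated by matrices with $|M_{ij}-q|\ge\gamma q$ for all $(i,j)$.

**Theorem 5.** *Let $\alpha=1$, $t\ge4$, $\log(2N)/N\le\rho\le1/2$ and $0<\gamma\le\min\{1,(1-q)/q\}$. The minimax cost over $\mathcal Y_\gamma(t)$ has order*

$$\min\Big\{mn,\ t^2,\ \frac t\gamma\sqrt{N/\rho}\Big\}.$$

*The minimax cost among popularity rules has order $\min\{mn,t^2\}$.*

**Remark:** For $t^2\le mn$, the two orders separate exactly when $\gamma\gg\sqrt{N/\rho}/t$. For square matrices with $t\asymp n$, this critical margin is $1/\sqrt{\rho n}$.

## V. Comparison Results

Our comparison is analytic, and we report no experiments. Table I specializes Theorems 3 and 4.

**Table I.** Minimax total cost for $m=n$, $s=0$, $t\ge2$, $\alpha\ge1$, $\rho\le1/2$ and $\alpha/\rho\le n$.

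| Range of $t=\epsilon/q$ | Minimax cost | Attained by |
|---|---|---|
| $t\le\sqrt{n/(\alpha\rho)}$ | $\asymp\alpha t^2$ | recommending nothing |
| $\sqrt{n/(\alpha\rho)}\le t\le\sqrt{\alpha n/\rho}$ | $\asymp t\sqrt{\alpha n/\rho}$ | program (2) |
| $\sqrt{\alpha n/\rho}\le t\le n$ | $\asymp t^2$ | program (2) |
| $t>n$ | $\kappa n^2$ | $\Omega$ and coin flips |

For fixed $\alpha,\rho,q$ and confidence level, the displayed bounds in [1, Main Result 2] and [2, Theorem 5] correspond to a total cost of $O(\epsilon\sqrt n+n)$. The latter is an excess bound. When errors are counted against $Y$, its comparator has cost zero, because $M$ lies in the hypothesis class. We make two observations.

1. Both papers take $\epsilon$ to be constant. In that regime the per-entry rate improves from $1/n$ to $1/n^2$. This is optimal for $t\ge2$, and it is achieved without looking at the data.
2. The linear dependence on $\epsilon$ cannot be extended to large $\epsilon$ as a guarantee for recovering $Y$. For $\sqrt n\ll t\le n$, every algorithm has worst-case cost at least $(1-o(1))\kappa t^2$. At the scale $t\asymp n$ needed for dense preferences, the minimax per-entry cost does not tend to zero.

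## VI. Conclusion

We characterized the thresholded nuclear-norm model of implicit feedback and determined its minimax cost-sensitive recovery rate, with outliers, for $t\ge2$, $\alpha\ge1$ and $\rho\le1/2$. The model constrains only popularity, and a popularity rule attains the rate. These are worst-case statements. They do not contradict the empirical gains of CSRR, but they show that this model cannot explain those gains through a better worst-case rate. A margin is one assumption that makes personalization useful. We found the critical margin for equal costs and no outliers, and we leave its dependence on $\alpha$ and $s$ open.

## VII. Appendix

The estimation problem is invariant under transposition. In the proofs of Theorems 3–5 we therefore assume $m=N\ge n$. We use repeatedly that $(1-\rho)^g\ge1/4$ when $\rho\le1/2$ and $g\le1/\rho$.

### Proof of Theorem 2

Since $\|V\|_*\le\|V\|_1$, every feasible pair satisfies

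$$\|U\|_*+\lambda\|V\|_1\ge\|U+V\|_*+(\lambda-1)\|V\|_1\ge\tau(\Omega)+(\lambda-1)\|V\|_1.$$

The matrix $U^*$ equals 1 on $\Omega$ and lies in $[0,1]^{n\times m}$. So $(U^*,0)$ is optimal, and every minimizer has $V=0$ and $\|U\|_*=\tau(\Omega)$.

*Upper bound.* Let $\ell_1<\dots<\ell_K$ be the distinct positive values of $a_i$. The matrix $U^*$ has at most $K$ distinct nonzero rows.

Suppose $n_p$ items have $a_i=\ell_p$ and $m_p$ users have $b_j=1/\ell_p$. By balance, these users give all their weight to these items, and no other user gives them any. Hence $m_p=n_p\ell_p^2$. The ratios $m_p/n_p$ are distinct, so $K\le K(n,m)$.

*Lower bound.* Take $K=K(n,m)$ admissible pairs, ordered so that $\ell_p=\sqrt{m_p/n_p}$ increases. Choose disjoint item sets $I_p$ of sizes $n_p$ and disjoint user sets $J_p$ of sizes $m_p$. Put

$$\Omega=\bigcup_{p\ge p'}I_p\times J_{p'}.$$

The allocation with weight $1/n_p$ on each $I_p\times J_p$ is balanced. Its certificate is $Z^*=\sum_px_py_p^\top$, where $x_p$ and $y_p$ are the normalized indicator vectors of $I_p$ and $J_p$.

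Let $U=\sum_r\sigma_ru_rv_r^\top$ be a compact singular value decomposition of a minimizer. Since $\langle Z^*,U\rangle=\tau(\Omega)=\|U\|_*$, each $u_r^\top Z^*v_r$ equals 1. Thus $v_r$ lies in the span of the $y_p$, and $u_r=Z^*v_r$. It follows that

$$U=\sum_{p,p'}B_{pp'}x_py_{p'}^\top\quad\text{with }B\text{ symmetric}.$$

The observations determine $B_{pp'}$ for $p\ge p'$. The minimizer is therefore unique and equals $U^*$.

On $I_p\times J_{p'}$, its value is $\min(\ell_p,\ell_{p'})/\ell_{p'}$. The matrix $(\min(\ell_p,\ell_{p'}))$ is the Gram matrix of the linearly independent functions $\mathbf 1_{[0,\ell_p]}$. Hence $U^*$ has rank $K$.

*Asymptotics.* We may reduce each pair to lowest terms. For $r\ge2$ there are $\varphi(r)$ coprime positive pairs with sum $r$, where $\varphi$ is Euler's function. The classical estimate and partial summation give

$$\sum_{r\le x}\varphi(r)\sim\frac{3x^2}{\pi^2},\qquad\sum_{r\le x}r\varphi(r)\sim\frac{2x^3}{\pi^2}.$$

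Let $x$ be the largest integer with $\sum_{r=2}^xr\varphi(r)\le2n$, so that $x\sim(\pi^2n)^{1/3}$. By symmetry, the coprime pairs with sum at most $x$ form an admissible family. A family with $\sum_{r=2}^{x+1}\varphi(r)$ or more members has total sum above $2n$ and is not admissible. Thus $K(n,n)\sim3x^2/\pi^2\sim3\pi^{-2/3}n^{2/3}$. $\blacksquare$

### Proof of Lemma 2

By the optimality conditions for convex problems, a feasible $(a,b)$ solves (2) if and only if some matrix $Z$ supported on $\Omega$ has the following two properties.

- On $\Omega$ we have $0\le Z_{ij}\le\lambda$, with $Z_{ij}=\lambda$ if $a_ib_j<1$ and $Z_{ij}=0$ if $a_ib_j>1$.
- For every item and every user,
$$\sum_jZ_{ij}\sqrt{b_j/a_i}\le2f'(a_i),\qquad\sum_iZ_{ij}\sqrt{a_i/b_j}\le2f'(b_j),\tag{3}$$
with equality whenever the corresponding score exceeds $\delta$.

For the optimal $(a,b)$, these matrices form a nonempty polytope. Fix an extreme point $Z$, and let $S(\Omega)$ be its support.

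*Total mass.* For unit vectors $x,y$, Cauchy–Schwarz and (3) give

$$x^\top Zy\le\Big(\sum_{i,j} Z_{ij}\sqrt{b_j/a_i}\,x_i^2\Big)^{1/2}\Big(\sum_{i,j} Z_{ij}\sqrt{a_i/b_j}\,y_j^2\Big)^{1/2}\le1+\eta.$$

Let $M$ generate $Y_0$. Both $M$ and $Z$ are nonnegative, so

$$\sum_{(i,j)\in Y_0}Z_{ij}\le\langle Z,M\rangle/q\le(1+\eta)t.$$

Each remaining entry of $Z$ is at most $\lambda$. Hence $\sum_{i,j}Z_{ij}\le T$.

*Tight scores.* Call an item or user *tight* if its inequality in (3) is an equality. On the support of $Z$ we have $a_ib_j\le1$. For a tight item, therefore,

$$a_i\le2a_if'(a_i)=\sum_jZ_{ij}\sqrt{a_ib_j}\le\sum_jZ_{ij}.$$

So the scores of tight items sum to at most $T$. The same holds for tight users. Every score is at least $\delta$, so at most $2T/\delta$ items and users are tight.

*Size of $H(\Omega)$.* Every pair in $H(\Omega)$ has $a_ib_j\ge1$. Since $\delta<1$, at least one of its two scores exceeds $\delta$, and such scores are tight. Summing $a_ib_j$ over these pairs gives

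$$|H(\Omega)|\le T^2+(n+m)\delta T.$$

*Size of $S(\Omega)$.* At most $T/\lambda$ entries of $Z$ equal $\lambda$. The number of entries strictly between $0$ and $\lambda$ is at most the number of tight items and users. Otherwise some nonzero perturbation of those entries would preserve all tight equations. A small multiple of it could then be both added to and subtracted from $Z$ within the polytope, contradicting extremality. This proves the bound on $|S(\Omega)|$.

*Deleting an observation.* Let $e=(i,j)\in\Omega$ have $Z_e=0$. Then $a_ib_j\ge1$, and the same $(a,b,Z)$ satisfies the optimality conditions for $\Omega\setminus\{e\}$. By uniqueness, $e\in H(\Omega)=H(\Omega\setminus\{e\})$. $\blacksquare$

### Proof of Theorem 3

**Upper bound.** Recommending everything costs at most $mn$. If $M$ generates $Y_0$, then $|Y_0|\le\|M\|_F^2/q^2\le t^2$. So recommending nothing costs at most $\alpha(t^2+s)$.

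It remains to analyze $H=H(\Omega)$. For $e\in Y$, the set $\Omega\setminus\{e\}$ is independent of the event $e\in\Omega$. By Lemma 2,

$$\Pr(e\notin\Omega,\ e\notin H)=\frac{1-\rho}\rho\Pr\big(e\in\Omega,\ e\notin H(\Omega\setminus\{e\})\big)\le\frac{1-\rho}\rho\Pr\big(e\in S(\Omega)\big).$$

Lemma 2 also gives $\Pr(e\in\Omega,\ e\notin H)\le\Pr(e\in S(\Omega))$. Adding these and summing over $e\in Y$,

$$\mathbb E|Y\setminus H|\le\frac1\rho\Big(\frac2\delta+\frac1\lambda\Big)\mathbb ET.\tag{4}$$

Choose $Y_0\in\mathcal Y(t)$ with $|Y\setminus Y_0|\le s$. Then $|\Omega\setminus Y_0|$ is binomial, with mean and variance at most $\rho s$. Our choice of $\lambda$ gives $\mathbb ET\le3t$ and $\operatorname{Var}T\le t^2/4$, so $\mathbb ET^2\le10t^2$. Our choice of $\delta$ gives

$$N\delta\le\sqrt{\alpha N/\rho},\qquad\frac\alpha{\rho\delta}\le\frac{2\alpha}\rho+\sqrt{\alpha N/\rho}.\tag{5}$$

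Bounding the false positives by $|H|$, we obtain

$$\begin{aligned}\mathbb E\,\mathrm{cost}(H,Y)&\le10t^2+6N\delta t+\frac\alpha\rho\Big(\frac{6t}\delta+3+3\rho s\Big)\\&\le14\Big(t^2+t\sqrt{\alpha N/\rho}+\frac{\alpha t}\rho+\alpha s\Big).\end{aligned}$$

**Lower bound.** Put

$$\Phi_1=\min\{mn,\ \alpha t^2,\ t\sqrt{\alpha m/\rho}\},\qquad\Phi_2=\min\{mn,\ \alpha t^2,\ \alpha t/\rho\}.$$

Then $\Psi\le\min(mn,t^2)+\min(mn,\alpha s)+\Phi_1+\Phi_2$. We bound each term by a constant multiple of the Bayes cost of a suitable prior.

*Step 1: an unpredictable rectangle.* By Theorem 1, every subset of an $l\times k$ rectangle with $lk<t^2$ belongs to $\mathcal Y(t)$. Include its entries in $Y$ independently with probability $\theta=1/(1+\alpha(1-\rho))$. Each entry of the rectangle contributes Bayes cost

$$\min\{\alpha\theta(1-\rho),\ 1-\theta\}=\kappa\ge1/3.$$

If $t^2>mn$, use the whole matrix. Otherwise take $l=\lceil t^2/m\rceil$ and $k=\lceil t^2/l\rceil-1$. Then $l\le n$, $k\le m$ and $l\le t+1<t^2$. Also $\max(t^2/2,\ t^2-2t)\le lk<t^2$. Thus

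$$R(t,0)\ge\begin{cases}\kappa mn,&t^2>mn,\\ \kappa\max(t^2/2,\ t^2-2t),&t^2\le mn.\end{cases}\tag{6}$$

*Step 2: a bound for symmetric priors.* Suppose a prior always has $|Y|=y>0$. Let $D=D(\Omega)$ be a set of pairs on which the posterior probability of being positive is constant. Suppose that $|D\setminus Y|\ge z$ always, and that $\mathbb E|Y\cap D|\ge\beta y$. We claim that

$$\text{Bayes cost}\ \ge\ \beta\min(\alpha y,z).\tag{7}$$

Indeed, let $\mu=\mathbb E[\,|Y\cap D|\mid\Omega\,]\le y$. Given $\Omega$, the expected cost on $D$ is at least

$$\min(\alpha\mu,\ |D|-\mu)\ge\min(\alpha\mu,z)\ge\frac\mu y\min(\alpha y,z).$$

Taking expectations proves (7).

*Step 3: outliers.* For $s\ge1$, choose $Y$ uniformly among the sets of size $y=\min(s,\lfloor mn/2\rfloor)$. Let $D$ be the complement of $\Omega$. Then (7) applies with $z=mn/2$ and $\beta=1/2$. It gives $R(t,s)\gtrsim\min(mn,\alpha s)$.

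*Step 4: hidden users.* Suppose $\alpha/\rho\le m$ or $t\ge n$. In either case $\Phi_2\le\Phi_1$. If $t^2>\alpha m/\rho$, then $\Phi_1\le\min(mn,t^2)$ and Step 1 suffices. We may therefore assume $t^2\le\alpha m/\rho$, which gives $\Phi_1\le\alpha m/\rho$. Set

$$l=\lceil\Phi_1/m\rceil,\qquad g=\min(l,\lfloor1/\rho\rfloor),\qquad k=\min\big(\lfloor m/2\rfloor,\ \lceil t^2/l\rceil-1\big).$$

We have $l\le n$, and the case assumption gives $l\le\lceil t\rceil<t^2$. Hence $lk<t^2$ and $k\ge\min(m/3,\ t^2/(2l))$.

Choose $k$ users uniformly at random. Let each of them like an independent uniform $g$-subset of the first $l$ items. The resulting $Y$ lies in an $l\times k$ rectangle, so it belongs to $\mathcal Y(t)$.

Let $D$ pair the first $l$ items with the users who have no observation. Permuting these users, or the first $l$ entries of one such user, preserves both the prior and $\Omega$. So the posterior is constant on $D$. Bound (7) applies with $y=kg$, $z=lm/2\ge\Phi_1/2$ and $\beta=1/4$.

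If $g=l$, then $\alpha y\ge\min(ml/3,\ \alpha t^2/2)\ge\Phi_1/3$. If $g<l$, then $g\ge1/(2\rho)$ and $l\le2\Phi_1/m$, so

$$\alpha y\ge\min\Big(\frac{\alpha m}{6\rho},\ \frac{\alpha t^2m}{8\rho\Phi_1}\Big)\ge\frac{\Phi_1}8.$$

In both cases $R(t,0)\ge\Phi_1/32$.

*Step 5: hidden users and items.* In the remaining case $\alpha/\rho>m$ and $t<n$, so $\Phi_1\le\Phi_2$. Set

$$g=\lfloor\min(1/\rho,\ t/2)\rfloor,\qquad r=\lfloor t/(2g)\rfloor.$$

Then $t/4\le rg\le t/2<n/2$. Place $r$ all-ones $g\times g$ blocks on disjoint rows and columns, and permute the rows and columns uniformly at random. Since $\tau(Y)\le\|Y\|_*=rg<t$, we have $Y\in\mathcal Y(t)$.

Let $D$ pair the items that have no observation with the users that have none. The posterior is constant on $D$ by symmetry. A positive pair lies in $D$ with probability $(1-\rho)^{2g-1}\ge1/16$. So (7) applies with $y=rg^2$, $z=mn/4$ and $\beta=1/16$. Since $y\ge\min(t/\rho,\ t^2)/16$, we obtain $R(t,0)\ge\Phi_2/256$.

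Finally, $R(t,s)\ge R(t,0)$. Steps 1 and 3–5 therefore give $R(t,s)\gtrsim\Psi$. $\blacksquare$

### Proof of Theorem 4

The lower bounds are (6). For the upper bounds, let $H$ be any estimate. Output $\Omega$ together with each pair of $H\setminus\Omega$, chosen independently with probability $\kappa$.

The expected number of false negatives is at most

$$\mathbb E|Y\setminus H|+(1-\rho)(1-\kappa)|Y|.$$

The expected number of false positives is

$$\kappa\big(\mathbb E|H|-|Y|+\mathbb E|Y\setminus H|\big).$$

Since $\alpha(1-\rho)(1-\kappa)=\kappa$, the terms in $|Y|$ cancel in the cost. Thus

$$\mathbb E\,\mathrm{cost}\le\kappa\,\mathbb E|H|+2\alpha\,\mathbb E|Y\setminus H|.$$

Taking $H$ to be all pairs gives $\kappa mn$.

Now take $H=H(\Omega)$ with $s=0$, so that $\lambda=t$ and $T=(1+\eta)t\le2t$. By Lemma 2 and (4), the expected cost is at most

$$\kappa(1+\eta)^2t^2+4N\delta t+\frac{2\alpha}\rho\Big(\frac{4t}\delta+2\Big).$$

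Applying (5) and letting $\eta\to0$ proves the stated bound.

For the last assertion, $t^2\le mn$ implies $t\le N$. Hence $\alpha N/\rho=o(t^2)$ implies $\alpha/\rho=o(t)$, and both error terms are $o(t^2)$. $\blacksquare$

### Proof of Theorem 5

**Upper bound.** The empty recommendation costs at most $\min(mn,t^2)$.

For the third term, put $h(x)=\max\{0,(1+x)/2,x\}$, which satisfies $h(x)-x=h(-x)$. For a matrix $X$, write $x_{ij}=(X_{ij}-q)/(\gamma q)$. Let $\hat X$ minimize

$$\sum_{i,j}h(x_{ij})-\frac1\rho\sum_{(i,j)\in\Omega}x_{ij}\qquad\text{subject to }\|X\|_*\le qt,$$

and recommend the pairs with $\hat X_{ij}>q$.

Consider $\mathcal L(X)=\sum_{i,j}\big(h(x_{ij})-Y_{ij}x_{ij}\big)$. Every summand is nonnegative, and every misclassified entry contributes at least $1/2$. The margin assumption gives $\mathcal L(M)=0$. Let $A$ be the indicator matrix of $\Omega$. Comparing the objective at $\hat X$ and at $M$ yields

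$$\mathcal L(\hat X)\le\frac{\langle A/\rho-Y,\ \hat X-M\rangle}{\gamma q}\le\frac{2t}{\gamma\rho}\|A-\rho Y\|.$$

We use the following bound of Bandeira and van Handel [15, Corollary 3.12 and Remark 3.13, applied to the symmetric dilation]. If an $n\times m$ matrix has independent centered entries, bounded by 1 in absolute value and of variance at most $\rho$, then its expected spectral norm is $O(\sqrt{\rho N}+\sqrt{\log2N})$. Since $\rho N\ge\log2N$, the expected number of errors is $O\big((t/\gamma)\sqrt{N/\rho}\big)$.

**Lower bound.** Take an $l\times k$ rectangle. Split its items into $r$ groups of size at most $\lfloor1/\rho\rfloor$, where $r\le2\rho l+1$. Each of its users likes all or none of each group, independently with probability $1/2$.

A liked group leaves no observation with probability at least $1/4$. Each entry of the rectangle therefore has Bayes error at least $1/8$.

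Let $M$ equal $q(1+\gamma)$ on $Y$, $q(1-\gamma)$ on the rest of the rectangle, and 0 elsewhere. It has the required range and margin. Since $\operatorname{rank}Y\le r$ and $\gamma\le1$,

$$\|M\|_*/q\le\sqrt{lk}\,(1+2\gamma\sqrt r)\le3\sqrt{lk}+3\gamma l\sqrt{\rho k}.$$

Let $v=\frac1{36}\min\{mn,\ t^2,\ (t/\gamma)\sqrt{m/\rho}\}$. There are two cases.

- If $v\ge m$, take $k=m$ and $l=\lfloor v/m\rfloor$. Then $\|M\|_*/q\le t/2+t/12$.
- If $v<m$, take $l=r=1$ and $k=\max(1,\lfloor v\rfloor)$. Then $\|M\|_*/q\le3\sqrt k\le t$.

In both cases $Y\in\mathcal Y_\gamma(t)$ and $lk\ge v/2$. The Bayes cost is at least $v/16$.

**Popularity rules.** The empty recommendation gives the upper bound. For the lower bound, set

$$l=\min(\lfloor n/2\rfloor,\lfloor t/4\rfloor),\qquad k=\min\big(\lfloor m/2\rfloor,\lfloor t^2/(16l)\rfloor\big).$$

If the second term defines $k$, then $lk\ge t^2/32$. Otherwise $lk\ge\min(mn/9,\ mt/24)$. Since $mt\ge\min(mn,t^2)$, both cases give $lk\ge\min(mn,t^2)/32$.

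Let $Y$ consist of two all-ones $l\times k$ blocks on disjoint rows and columns. The matrix $M=q(1+\gamma)Y$ has nuclear norm at most $4q\sqrt{lk}\le qt$, so $Y\in\mathcal Y_\gamma(t)$.

The $2l\times2k$ submatrix containing the blocks splits into $lk$ disjoint copies of the $2\times2$ identity pattern. No popularity rule reproduces this pattern, because $a_1b_1\ge1$ and $a_2b_2\ge1$ imply $(a_1b_2)(a_2b_1)\ge1$. Every such rule therefore makes at least $lk$ errors. $\blacksquare$
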